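# The Linear Independence Threshold of Measurement Matrices Based on Array Codes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu and Xia proposed the $rq\times q^2$ parity-check matrices $H(r,q)$ of array codes as measurement matrices for compressed sensing, and observed that they recover random signals far beyond the guarantee given by their spark. In this paper, we determine how many randomly chosen columns of $H(r,q)$ are linearly independent as $q\to\infty$. For all $3\le r\le q$, the threshold over the reals is $c_r\,rq$, where $c_r$ is the threshold of random $r$-XORSAT ($c_3\approx0.918$ and $c_r\to1$). This is also the threshold of $l_0$-optimization for noiseless signals with a random support and continuous amplitudes. If $r\le \ln q/(30\ln\ln q)$, the threshold is the same over every field, which gives the block erasure threshold of the binary array codes. The main tool compares the rank of random columns of a sparse matrix with their term rank. It shows that, for fixed column weight $r\ge3$ and growing row weight, every regular matrix of girth at least 6 obeys the rank formula of the random ensemble, over every field.**

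## I. Introduction

*Compressed sensing* (CS) seeks a $k$-sparse signal $\boldsymbol x\in\mathbb R^n$ from the measurements $\boldsymbol y=H\boldsymbol x$, where $H$ has size $m\times n$. The benchmark decoder is the *$l_0$-optimization*

$$\min\|\boldsymbol x\|_0\quad s.t.\quad H\boldsymbol x=\boldsymbol y.\tag{1}$$

It recovers all $k$-sparse signals exactly when $2k$ is less than the *spark* of $H$, the size of a smallest dependent set of columns [2].

Following the link between LDPC codes and CS in [3], Liu and Xia [1] studied the parity-check matrices $H(r,q)$ of Fan's array codes [4]. They proved $spark(H(r,q))\ge2r$, found much better performance on random signals, and suggested that a better spark bound might close the gap. Alpers [5] has recently proved a bound of order $r^2$ for the analogous matrices on the integer lattice. However, the spark of $H(r,q)$ never exceeds $\min\{2^r,2q\}$, so it stays bounded when $r$ is fixed. For random signals, what matters is how many *random* columns are independent. Over $\mathbb F_2$, this is also the number of random erasures that the code corrects.

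For random matrices the answer is known. If the columns are independent random binary vectors of fixed weight $r\ge3$, the threshold is $c_rm$ [6]–[9], where

$$c_r\triangleq\inf_{z>0}\frac{1-(1+z)e^{-z}}{(1-e^{-z})^r}.\tag{2}$$

Here $c_3\approx0.918$, $c_4\approx0.977$, $c_5\approx0.992$, and $c_r\to1$. The rank of such matrices is asymptotically the matching number of their Tanner graph, as conjectured by Lelarge [11] and proved in [10]. These proofs use the independent placement of the nonzero entries. In an array matrix, two of the ones in a column determine all the others.

For deterministic matrices less is known. Coherence methods [12] reach $k$ of order $m/\log n$ when $r$ is at least of order $\log n$. For fixed $m/n$, the criterion of Chen *et al.* [13] gives the Gaussian threshold of basis pursuit, which lies below $k=m$. Symmetry gives the bit erasure capacity at rates bounded away from 0 and 1 [14], [15], but does not apply to fixed $r$. Mitzenmacher, Panagiotou and Walzer [16] showed that double hashing, whose probe sequences are essentially the columns of an array matrix, preserves the cuckoo hashing threshold. This concerns matchings rather than rank. Real ranks of locally tree-like matrices can be studied through spectra, as in [17], but that method is not available over finite fields.

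In this paper, we first compare rank and matching number for random columns of a given sparse matrix over any field (Theorem 1). This yields the rank formula for all regular matrices of girth at least 6 with fixed $r\ge3$ and growing row weight, including shortened array matrices (Theorem 2). We then show that $c_r\,rq$ is the threshold for exact independence in $H(r,q)$. This holds for all $3\le r\le q$ in characteristic zero, and for $3\le r\le\ln q/(30\ln\ln q)$ over every field (Theorem 3). Finally, we show that it is the threshold of (1) for noiseless random signals (Theorem 4).

## II. Array Codes

Let $q$ be an odd prime, $P$ the $q\times q$ cyclic shift matrix, and $a_0,\dots,a_{r-1}$ distinct elements of $\mathbb F_q$. As in [1], [18],

$$H(r,q)=\big(P^{a_ij}\big)_{0\le i<r,\ 0\le j<q},\qquad m=rq,\quad n=q^2.$$

The $a_i$ are arbitrary, so both proper and improper array codes are covered. A *shortened* matrix keeps $L$ of the block-columns. It has column weight $r$, row weight $L$ and girth at least 6.

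We identify the columns of $H(r,q)$ with the *points* $(u_1,u_2)\in\mathbb F_q^2$, and its rows with the *lines* $u_1+a_iu_2=c$. Two distinct points are *collinear* if they share one of these lines. Two lines meet in at most one point. Translations and dilations permute the lines, so they preserve linear dependence.

Two bounds on the spark follow. Every block-column sums to the all-one vector, so the spark is at most $2q$. Next, take a nonzero vector $v_i$ parallel to the $i$th class of lines. The convolution of the $r$ functions $\delta_0-\delta_{v_i}$ is a null vector with at most $2^r$ nonzero entries. It is nonzero because its Fourier transform vanishes only on $r\le q$ lines through the origin.

Over $\mathbb R$, let $\tilde H$ be obtained from $H(r,q)$ by subtracting $1/q$ from every entry. Its rows are combinations of the rows of $H$, and $\tilde H\tilde H^T/q$ is an orthogonal projection of rank $r(q-1)$. For a set $Y$ of points, let $\kappa(Y)$ count its ordered collinear pairs. Then

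$$\kappa(Y)\le\|H\boldsymbol 1_Y\|_2^2=\|\tilde H\boldsymbol 1_Y\|_2^2+r|Y|^2/q.\tag{3}$$

For any matrix $H$, we write $\boldsymbol h_u$ for column $u$ and $H_S$ for the submatrix with column set $S$. We put $null(S)\triangleq|S|-rank(H_S)$. A *circuit* is a minimal dependent set of columns. The *term rank* $\nu(H)$ is the matching number of the Tanner graph. The random set $S_p$ contains each column independently with probability $p$. "With high probability" (w.h.p.) means with probability tending to 1.

## III. Random Columns of Measurement Matrices Based on Array Codes

### A. Analysis of the Rank of Sparse Matrices

The term rank equals the rank obtained when the nonzero entries are replaced by independent indeterminates [19]. We make this replacement gradually, after adjoining a few random unit vectors. Such *pinning* goes back to Montanari [20] and was used for ranks in [9], [10]. The lemmas there concern uniformly random tuples of rows, and say nothing about the few tuples that support a column of $H$. For these we use the sampling idea of Katz and Trevisan [21].

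*Theorem 1:* Let $H$ be an $m\times n$ matrix over any field, with at most $r\ge2$ nonzero entries per column and at most $L$ per row. Suppose that the supports of any two rows share at most $\lambda\ge1$ columns. For $0<p\le1$, put $\theta=(pr\lambda)^{1/(2r-1)}$. Then

$$0\le\mathbb E\big[\nu(H_{S_p})-rank(H_{S_p})\big]\le(3+4pL)\,\theta m.\tag{4}$$

*Proof:* The rank is at most the term rank, which is at most $m$. So we may assume $\theta<1/3$, and hence $p<1/2$.

Obtain $\boldsymbol g_u$ from $\boldsymbol h_u$ by replacing its nonzero entries with new indeterminates, and work over the resulting field of rational functions. Fix $\tau\in[0,1]$. Independently for each $u$, select nothing, $\boldsymbol h_u$ or $\boldsymbol g_u$, with probabilities $1-p$, $p(1-\tau)$ and $p\tau$. Let $W_0$ be the span of the selected vectors. Obtain $W_{t+1}$ from $W_t$ by adjoining each unit vector $\boldsymbol e_\ell$ independently with probability $\theta^2$.

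Put $J=\lceil1/\theta\rceil$, choose $T$ uniformly from $\{0,\dots,J-1\}$, and set $W=W_T$ and $R(\tau)=\mathbb E\dim W$. At most $\theta m$ unit vectors are adjoined on average, so

$$R(0)\le\mathbb E\,rank(H_{S_p})+\theta m,\qquad R(1)\ge\mathbb E\,\nu(H_{S_p}).\tag{5}$$

Call row $\ell$ *frozen* at time $t$ if $\boldsymbol e_\ell\in W_t$. Call it *heavy* if it is not frozen and at least $K=r\lambda\theta^{-2(r-1)}$ of the columns $\boldsymbol h_u$ meeting it lie in $W_t$. Here all columns of $H$ count, whether selected or not.

Consider these columns for a heavy row $\ell$. Each shares a second row with at most $(r-1)(\lambda-1)$ of the others. We can therefore choose at least $\theta^{-2(r-1)}$ of them whose supports meet pairwise only in $\ell$. If the next round adjoins the unit vectors of all the other rows of one chosen column, then $\ell$ becomes frozen. These events are independent, and each has probability at least $\theta^{2(r-1)}$. So a heavy row freezes in the next round with probability at least $1-1/e>1/2$. Each row freezes at most once. Summing over $t<J$ gives

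$$\mathbb E\,\#\{\text{heavy rows at time }T\}\le2m/J\le2\theta m.\tag{6}$$

Call $u$ *exceptional* for a space if the space contains $\boldsymbol h_u$ but misses $\boldsymbol e_\ell$ for some $\ell\in supp(\boldsymbol h_u)$. An exceptional column for $W$ meets a row that is not frozen. Such a row meets fewer than $K$ exceptional columns unless it is heavy, and at most $L$ in any case. By (6), the expected number of exceptional columns for $W$ is at most $(K+2L\theta)m$.

Define $W^{(u)}$ like $W$, but without the contribution of $u$. Differentiating the polynomial $R$ gives

$$R'(\tau)=p\sum_u\mathbb E\big[\dim(W^{(u)}+\langle\boldsymbol g_u\rangle)-\dim(W^{(u)}+\langle\boldsymbol h_u\rangle)\big].$$

The difference in brackets is at most 1. It is positive only if $\boldsymbol h_u\in W^{(u)}$ and $\boldsymbol g_u\notin W^{(u)}$, and then $u$ is exceptional for $W^{(u)}$. Independently of $W^{(u)}$, the index $u$ contributes nothing with probability greater than $1/2$, in which case $W=W^{(u)}$. Since $pK=\theta$,

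$$R'(\tau)\le2p(K+2L\theta)m=(2+4pL)\theta m.$$

Integrating over $\tau$ and using (5) proves (4). ∎

*Remark 1:* Theorem 1 needs no expansion, symmetry or randomness of $H$. For example, it applies to the boundary matrix of the complete $D$-dimensional complex on $N$ vertices, with $r=D+1$, $\lambda=1$, $L=N-D$ and $p=c/N$. For fixed $D$ and $c$, the limiting normalized top Betti number computed over $\mathbb R$ by Linial and Peled [17] is therefore the same over every field.

### B. Regular Matrices and Shortened Array Codes

Unlike the rank over a finite field, the matching number is known to be determined by the local structure of the Tanner graph. Define

$$\Phi_r(\alpha)\triangleq\max_{z\ge0}\big\{\alpha(1-e^{-z})^r-1+(1+z)e^{-z}\big\}.$$

By (2), $\Phi_r(\alpha)=0$ exactly when $\alpha\le c_r$. We use the following case of a theorem of Bordenave, Lelarge and Salez.

*Lemma 1 ([22]):* Suppose that the Tanner graphs of a sequence of matrices with $m$ rows converge in the local weak sense to the unimodular bipartite Galton–Watson tree with column degree $r$ and Poisson$(\alpha r)$ row degrees. Then $\nu/m\to\alpha-\Phi_r(\alpha)$.

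*Theorem 2:* Fix $r\ge3$ and $\alpha>0$. Consider any sequence of $m\times n$ matrices over any fields, with column weight $r$, row weight $L\to\infty$ and girth at least 6. If $S$ is a uniformly random set of $k$ columns and $k/m\to\alpha$, then

$$null(S)/m\to\Phi_r(\alpha)\quad\text{in probability}.\tag{7}$$

The same holds for $S=S_p$ with $p=\alpha r/L$.

*Proof:* We have $nr=mL$ and $m\ge L$. The two random sets can be coupled so that they differ in $o(m)$ columns w.h.p., so it suffices to treat $S_p$.

Explore the Tanner graph of $H_{S_p}$ breadth first, starting from a row, or from a column conditioned to be present. Suppose that $s$ rows have been discovered when a row is processed. At most $s$ of its columns meet another discovered row. The probability that an unexamined one of these is present is at most $sp$. The remaining $L-O(s)$ columns are present independently, and no two of them share a second row.

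Since $p\to0$ and $pL=\alpha r$, the neighborhood of any fixed radius converges in distribution to that of the tree in Lemma 1. Apply Lemma 1 to disjoint unions of sufficiently many independent samples. By the law of large numbers,

$$\mathbb E\,\nu(H_{S_p})/m\to\alpha-\Phi_r(\alpha).$$

One column changes $\nu$ by at most 1, so the Efron–Stein inequality bounds its variance by $np=\alpha m$. Theorem 1 with $\lambda=1$ shows that the nonnegative variable $\nu-rank$ has expectation $o(m)$. Finally, $|S_p|/m\to\alpha$ in probability. ∎

*Remark 2:* Let $f(p)$ be the probability, averaged over $u$, that $\boldsymbol h_u$ lies in the span of the columns in $S_p\setminus\{u\}$. On an erasure channel, this is the probability that an erased symbol cannot be recovered. It is nondecreasing, and

$$\frac{d}{dp}\,\mathbb E\,null(S_p)=nf(p).\tag{8}$$

By (7), $f(\alpha r/L)$ tends to 0 for $\alpha<c_r$ and stays away from 0 for $\alpha>c_r$. Thus, for fixed $r\ge3$ and $L\to\infty$, *every* $(r,L)$-regular LDPC code without 4-cycles has bit erasure threshold $(c_r+o(1))r/L$ under optimal decoding. This includes all shortened array codes with $L\to\infty$.

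### C. The Independence Threshold of Array Codes

We now pass from a nullity of $o(m)$ to exact independence, and allow $r$ to grow. From here on $H=H(r,q)$, and limits are taken as $q\to\infty$.

*Theorem 3:* Fix $0<\varepsilon<1$ and let $3\le r=r(q)\le q$. Regard $H(r,q)$ as a matrix over a field $\mathbb F$. Assume that $\mathbb F$ has characteristic zero or that $r\le\ln q/(30\ln\ln q)$. Then a uniformly random set of $k$ columns is

1. independent w.h.p. if $k\le(1-\varepsilon)c_r\,rq$;
2. dependent w.h.p. if $k\ge(1+\varepsilon)c_r\,rq$.

The proof uses four lemmas. For $1\le j\le null(S)$, let $d_j(S)$ be the size of a smallest subset of $S$ with nullity at least $j$, and put

$$\Sigma(S)\triangleq\sum_{j=1}^{null(S)}\frac1{d_j(S)}.$$

Generalized Hamming weights of this kind are used in [23] to pass from bit errors to block errors.

*Lemma 2:* Delete the columns of $S$ in uniformly random order. The expected number of deletions until the remaining set is independent is at most $|S|\,\Sigma(S)$.

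*Proof:* Suppose that the remaining set has nullity $j\ge1$. The union of its circuits also has nullity $j$, so it has at least $d_j(S)$ elements. Deleting any of them lowers the nullity by 1. The expected waiting time for this is at most $|S|/d_j(S)$. ∎

*Lemma 3:* Let $3\le r\le\ln^3q$, $p=r/q$ and $d=q/(10^4r^9)$.

(a) Over any field, w.h.p. $S_p$ contains no circuit of size at most $d$.

(b) Over $\mathbb R$, w.h.p. every circuit of size at most $d$ has at least two points outside $S_p$.

*Proof:* A circuit with $w$ points has a connected Tanner graph, and no line meets it exactly once. So $w\ge r+1$, and it meets at most $rw/2$ lines.

List its points as follows. Start with one point and put its lines in a queue. Process the lines in order, listing the unlisted points on the current line one at a time and appending their new lines to the queue. Call a point *forced* if, when listed, it lies on a second line that has already entered the queue.

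Let $j$ be the number of forced points. The first point supplies $r$ lines, and every other unforced point supplies $r-1$. Hence $r+(r-1)(w-1-j)\le rw/2$, which gives

$$j\ge\frac{(r-2)w+2}{2(r-1)}>\frac w4.\tag{9}$$

The circuit is determined by the following data:

- the first point ($q^2$ choices);
- the number of points listed on each line (at most $\binom{rw+w}{w}\le(e(r+1))^w$ choices);
- which points are forced (at most $2^w$ choices);
- the position of each later unforced point on its line ($q$ choices each);
- a second line for each forced point (at most $rw$ choices each).

Put $\beta_w=4096r^9w/q$, so that $\beta_w\le1/2$ for $w\le d$. The expected number of circuits in $S_p$ with given $w$ and $j$ is at most

$$q\,(2er(r+1))^w(rw/q)^j\le q\beta_w^{\,j},\tag{10}$$

where we used $2er(r+1)\le8r^2$ and $w\le4j$. By (9), $j\ge\max\{2,w/4\}$. The total expectation is therefore at most

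$$\sum_{w\le d}8q\beta_w^2\,2^{-w/4}=O(r^{18}/q).$$

This proves (a).

For (b), allowing one missing point multiplies (10) by at most $w/p\le wq$. If $w\ge7$, then (9) gives $j\ge3$, and the resulting sum is $O(r^{27}/q)$. Real circuits have at least $2r$ points [1, Th. 1], so only the case $r=3$, $w=6$ remains.

In that case, consider the signs of the null vector. Each line through a point of the circuit contains a point of the opposite sign. It follows that there are three points of each sign, that points of opposite signs are collinear, and that points of equal sign are not. Choose a positive, a negative and a second positive point, in $O(q^4)$ ways. Each remaining point then has at most 9 choices. The contribution is $O(q^4p^5)=O(1/q)$. ∎

*Lemma 4:* Suppose that $r\to\infty$, $r\le\ln^3q$ and $p\le(1-\varepsilon)r/q$, with $\varepsilon$ fixed. Under the field assumption of Theorem 3,

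$$\mathbb E\,null(S_p)=O(mr^{-11}).$$

*Proof:* The rank of a binary matrix is the same over all fields of characteristic zero, so we first work over $\mathbb R$.

Put $D=(1-\varepsilon/2)r$. Obtain $S'$ from $S_p$ by deleting every point on a line that contains more than $D$ points of $S_p$. By the Chernoff bound, the expected number of deleted points is at most $mr\exp(-\Omega(\varepsilon^2r))$.

Put $t=\lceil11\ln r/\ln(1+\varepsilon/2)\rceil$. Call $u\in S_p$ *good* if its ball of radius $2t$ in the Tanner graph of $H_{S_p}$ is a tree. If $u$ is not good, follow a path from $u$ to a cycle in this ball and around the cycle. This gives distinct points $u=v_1,\dots,v_w$ of $S_p$ with $w\le2t+1$. Consecutive points are collinear, and $v_w$ lies on two lines that meet earlier points. Given $u\in S_p$, this has probability at most

$$\sum_{w=3}^{2t+1}(rq)^{w-2}(rw)^2p^{w-1}\le r^{O(t)}/q=q^{-1+o(1)}.$$

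Now let $u\in S'$ be good and let $H_{S'}\boldsymbol z=\boldsymbol 0$. Root the ball of $u$ in the Tanner graph of $H_{S'}$ at $u$. Let $M_i$ be the sum of $z_v^2$ over the points $v$ at depth $2i$. For $i<t$, each such $v$ has at least $r-1$ child lines. On each of them, the entries at the at most $D$ children sum to $-z_v$. By the Cauchy–Schwarz inequality, for large $r$,

$$M_{i+1}\ge\frac{r-1}{D}M_i\ge(1+\varepsilon/2)M_i.$$

Hence $z_u^2\le r^{-11}\|\boldsymbol z\|_2^2$. The orthogonal projection onto the null space of $H_{S'}$ therefore has diagonal entries at most $r^{-11}$ at good points, and at most 1 elsewhere. Its trace is $null(S')$. Since $null(S_p)\le null(S')+|S_p\setminus S'|$, the bound follows over $\mathbb R$.

Finally, let $\mathbb F$ be arbitrary and $r\le\ln q/(30\ln\ln q)$. The term rank is at least the real rank. By Theorem 1, the expected nullity over $\mathbb F$ exceeds that over $\mathbb R$ by at most $(3+4r)\theta m$, where

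$$\theta\le(r^2/q)^{1/(2r)}\le2(\ln q)^{-15}\le2r^{-15}.\qquad∎$$

For larger $r$ we use the row space of $H$ in place of the tree structure. The first step below adapts the approaches of [24] and of [14], [15].

*Lemma 5:* Suppose that $\ln^3q\le r\le q$ and $p\le(1-\varepsilon)r/q$, with $\varepsilon$ fixed. Over $\mathbb R$, we have $\Sigma(S_p)\to0$ in probability.

*Proof:* We first show that $f(p)\to0$, with $f$ as in Remark 2. By translation symmetry, the probability defining $f$ does not depend on $u$. Passing to subsequences, assume that $r/q\to\delta$.

Suppose that $\delta=0$. Let $Y$ be any set of $w\ge\rho n$ points, with $\rho>0$ fixed, and put $G=\tilde H_Y^T\tilde H_Y$. The entries of $G$ are $\langle\boldsymbol h_u,\boldsymbol h_v\rangle-r/q$, so

$$tr\,G=wr(1-1/q),\qquad tr\,G^2\le wr^2+\kappa(Y)+w^2r^2/q^2.$$

By (3), $\kappa(Y)\le qw+rw^2/q$. Therefore

$$rank(H_Y)\ge\frac{(tr\,G)^2}{tr\,G^2}\ge\frac{m(1-1/q)^2}{1+r/q+(r/q+1/r)/\rho}=(1-o(1))m.$$

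W.h.p. $|S_p|\le(1-\varepsilon/2)m$, and then its span contains fewer than $\rho n$ columns of $H$. Thus $(1-p)f(p)\le\rho+o(1)$ for every $\rho>0$.

Suppose that $\delta>0$. We use Talagrand's inequality [25]. If an increasing event has probability $f(s)$ under the Bernoulli$(s)$ product measure, and coordinate $v$ is pivotal with probability $I_v$, then

$$f'(s)=\sum_vI_v\ge c\,f(s)(1-f(s))\ln\frac1{\max_vI_v},$$

where $c>0$ is absolute. Apply this to the event defining $f$, with $u$ the origin. Dilations preserve the event and have orbits of size $q-1$ on the other points, so $\max_vI_v\le f'(s)/(q-1)$. Distinguishing whether or not $f'(s)\ge\sqrt{q-1}$, we obtain

$$f'(s)\ge c'f(s)(1-f(s))\ln q$$

with an absolute $c'>0$. If $f(p)$ stayed away from 0 along a subsequence, then $f(p+\varepsilon\delta/2)\to1$ along it. This would give $\int_0^1(1-f)\le(1-\varepsilon/2)\delta+o(1)$. But by (8), this integral equals $rank(H)/n\to\delta$, a contradiction.

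In both cases (8) gives $\mathbb E\,null(S_p)\le npf(p)=o(m)$.

It remains to bound the weights $d_j$. We use the matrix Chernoff inequality [26]. If independent positive semidefinite $m\times m$ matrices have norm at most $r$, and their expected sum has norm $r$, then their sum has norm at least $tr$ with probability at most $m(e/t)^t$, for $t\ge e$. Apply this with $t=3\ln q$ to the outer products of the columns of $\tilde H$ in $S_{r/q}\supseteq S_p$. It follows that w.h.p. $\|\tilde H_{S_p}\|^2\le3r\ln q$.

On this event, let $Y\subseteq S_p$ have size $w$ and nullity at least $j$. The zero-one matrix $H_Y^TH_Y-rI$ has $\kappa(Y)$ nonzero entries, and has the eigenvalue $-r$ at least $j$ times. By (3),

$$jr^2\le\kappa(Y)\le3rw\ln q+rw^2/q.$$

Hence $d_j(S_p)\ge\min\{jr/(6\ln q),\sqrt{jm/2}\}$, and

$$\Sigma(S_p)\le\frac{6\ln q\,(1+\ln n)}{r}+2\sqrt{\frac{2\,null(S_p)}{m}}.$$

Both terms tend to 0 in probability. ∎

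*Proof of Theorem 3:* By passing to subsequences, it suffices to treat the three ranges of $r$ below. For part 1, put $p=(1-\varepsilon/2)c_rr/q$. We claim that $\Sigma(S_p)\to0$ in probability.

- If $r$ is constant, then $null(S_p)/m\to0$ by Theorem 2. By Lemma 3(a), w.h.p. $\Sigma(S_p)\le null(S_p)/d$, and $d$ is proportional to $m$.
- If $r\to\infty$ and $r\le\ln^3q$, the same inequality holds, and $\mathbb E\,null(S_p)/d=O(1/r)$ by Lemma 4.
- If $r\ge\ln^3q$, the field has characteristic zero, and Lemma 5 applies.

W.h.p. $k+\varepsilon c_rm/4\le|S_p|\le m$. Delete columns of $S_p$ in random order until $k$ remain. The result is a uniformly random $k$-set. By Lemma 2 and Markov's inequality, it is independent w.h.p.

For constant $r$, part 2 follows from Theorem 2 and monotonicity. If $r\to\infty$, then $c_r\to1$, so eventually $k>m$. ∎

*Remark 3:* Take $\mathbb F=\mathbb F_2$ and $3\le r\le\ln q/(30\ln\ln q)$. Then Gaussian elimination corrects a random pattern of $(1-\varepsilon)c_r\,rq$ erasures w.h.p., and no decoder corrects $(1+\varepsilon)c_r\,rq$. When $r\to\infty$ in this range, array codes correct asymptotically as many random erasures as they have parity checks.

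### D. Recovery of Random Sparse Signals

A CS decoder does not know the support, so independence alone is not enough. We must also show that no other column lies in the span of the support.

*Theorem 4:* Fix $0<\varepsilon<1$ and let $3\le r=r(q)\le q$. Let $\boldsymbol x\in\mathbb R^{q^2}$ have a uniformly random support $S$ of size $k$, and suppose that, given $S$, its nonzero entries have a joint density. Put $\boldsymbol y=H(r,q)\boldsymbol x$.

1. If $k\le(1-\varepsilon)c_r\,rq$, then w.h.p. $\boldsymbol x$ is the unique solution of (1).
2. If $k\ge(1+\varepsilon)c_r\,rq$, then every measurable decoder fails w.h.p., even if it is given $S$.

*Proof:* For part 1, draw $S$ uniformly from a uniformly random set $S'$ of size $k'=\lfloor(1-\varepsilon/2)c_rm\rfloor$. By Theorem 3, $S'$ is independent w.h.p.

Moreover, w.h.p. every circuit with only one point outside $S'$ has more than $\ln^2q$ points. If $2r>\ln^2q$, this follows from $spark(H)\ge2r$. Otherwise it follows from Lemma 3(b), since we can couple $S'\subseteq S_{r/q}$ w.h.p.

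Fix such an $S'$. A column $v\notin S'$ in its span lies in a unique circuit $C_v\subseteq S'\cup\{v\}$. It lies in the span of $S$ only if $C_v\setminus\{v\}\subseteq S$. For large $q$, this has probability at most

$$(k/k')^{|C_v|-1}\le(1-\varepsilon/2)^{\ln^2q-1}.$$

By a union bound over $v$, w.h.p.

$$S\text{ is independent, and its span contains no other column.}\tag{11}$$

Assume (11). Almost surely, $\boldsymbol y$ avoids each of the finitely many proper subspaces of $span(H_S)$ of the form $span(H_S)\cap span(H_U)$. So if a feasible vector has support $U$ with $|U|\le k$, then $span(H_S)\subseteq span(H_U)$. Comparing dimensions shows that the two spans are equal. By (11), $U=S$ and the vector is $\boldsymbol x$.

For part 2, $H_S$ has a nonzero null vector w.h.p. Each line in $\mathbb R^S$ parallel to this vector contains at most one correctly decoded signal. By Fubini's theorem, the correctly decoded signals have measure zero. ∎

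*Example 1:* For $r=4$ the spark is at most 16, so no spark bound can guarantee more than 7 nonzero entries. The threshold for random signals is about $3.907q$, compared with $4q$ for a Gaussian matrix of the same size. It is the same for proper and improper array codes.

## IV. Conclusions

This paper has determined the linear independence threshold of the real array matrices for all $3\le r\le q$, and with it the threshold of $l_0$-optimization for noiseless random signals. For fixed $r\ge3$, the rank formula of the random ensemble holds over every field and for all regular matrices of girth at least 6 with growing row weight.

In positive characteristic, exact independence has been proved only for $r\le\ln q/(30\ln\ln q)$, and larger $r$ is left open. The results are asymptotic, and they do not determine the threshold of orthogonal matching pursuit, the decoder used in the simulations of [1].

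## References

[1] X.-J. Liu and S.-T. Xia, "Constructions of quasi-cyclic measurement matrices based on array codes," in *Proc. IEEE ISIT*, 2013.

[2] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $l^1$ minimization," *Proc. Nat. Acad. Sci.*, vol. 100, 2003.

[3] A. G. Dimakis, R. Smarandache, and P. O. Vontobel, "LDPC codes for compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[4] J. L. Fan, "Array codes as low-density parity-check codes," in *Proc. 2nd Int. Symp. Turbo Codes*, 2000.

[5] A. Alpers, "A quadratic lower bound for lattice sets not determined by their X-rays," arXiv:2612.15212.

[6] O. Dubois and J. Mandler, "The 3-XORSAT threshold," in *Proc. FOCS*, 2002.

[7] M. Dietzfelbinger, A. Goerdt, M. Mitzenmacher, A. Montanari, R. Pagh, and M. Rink, "Tight thresholds for cuckoo hashing via XORSAT," in *Proc. ICALP*, 2010.

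[8] B. Pittel and G. B. Sorkin, "The satisfiability threshold for $k$-XORSAT," *Combin. Probab. Comput.*, vol. 25, 2016.

[9] P. Ayre, A. Coja-Oghlan, P. Gao, and N. Müller, "The satisfiability threshold for random linear equations," *Combinatorica*, vol. 40, 2020.

[10] A. Coja-Oghlan, A. A. Ergür, P. Gao, S. Hetterich, and M. Rolvien, "The rank of sparse random matrices," *Random Struct. Algorithms*, vol. 62, 2023.

[11] M. Lelarge, "Bypassing correlation decay for matchings with an application to XORSAT," in *Proc. IEEE ITW*, 2013.

[12] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[13] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A projection criterion for Gaussian phase transitions in basis pursuit," arXiv:2612.44452.

[14] S. Kudekar, S. Kumar, M. Mondelli, H. D. Pfister, E. Şaşoğlu, and R. Urbanke, "Reed–Muller codes achieve capacity on erasure channels," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

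[15] S. Kumar, R. Calderbank, and H. D. Pfister, "Beyond double transitivity: Capacity-achieving cyclic codes on erasure channels," in *Proc. IEEE ITW*, 2016.

[16] M. Mitzenmacher, K. Panagiotou, and S. Walzer, "Load thresholds for cuckoo hashing with double hashing," in *Proc. SWAT*, 2018.

[17] N. Linial and Y. Peled, "On the phase transition in random simplicial complexes," *Ann. of Math.*, vol. 184, 2016.

[18] O. Milenkovic, N. Kashyap, and D. Leyba, "Shortened array codes of large girth," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[19] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, vol. 19, 2008.

[21] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes," in *Proc. STOC*, 2000.

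[22] C. Bordenave, M. Lelarge, and J. Salez, "Matchings on infinite graphs," *Probab. Theory Relat. Fields*, vol. 157, 2013.

[23] H. D. Pfister, O. Sprumont, and G. Zémor, "From bit to block: Capacity on erasure channels," in *Proc. IEEE ISIT*, 2025.

[24] E. Abbe, A. Shpilka, and A. Wigderson, "Reed–Muller codes for random erasures and errors," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[25] M. Talagrand, "On Russo's approximate zero-one law," *Ann. Probab.*, vol. 22, 1994.

[26] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.
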